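\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[nospace]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\wo}{\mathbf{w}^{\circ}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bz}{\mathbf{z}}
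\newcommand{\bk}{\boldsymbol{\kappa}}
\newcommand{\bo}{\boldsymbol{\omega}}
\newcommand{\De}{\boldsymbol{\Delta}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}

\title{Exact Record Leakage of Federated Smoothing Proximal Gradient for Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated quantile regression is meant to keep sensor records on the devices that collected them. The federated smoothing proximal gradient (FSPG) algorithm therefore exchanges only gradients of a Huber-smoothed loss, whose smoothing parameter decays as $k^{-d}$ in the round number $k$. This paper asks how many records these gradients disclose to a server that follows the protocol. For $L$ clients with $M$ records each, in fixed dimension and under regularity conditions, the answer is $\Theta(LM^{1/(1+d)})$. A simple decoder recovers this many records exactly, and no attack recovers more than a constant multiple of it, even from infinitely many rounds. Messages rounded to $2\log_2M+O(1)$ bits per entry still reveal as many records to any fixed accuracy. With $n=LM$ and $M\gg\log n$, the first record is exposed after $\Theta((M/\log n)^{1/(1+d)})$ rounds. Under secure aggregation, the choice $d=1/2$ thus discloses $\Theta(n^{2/3})$ records, and $d=1/3$ is the threshold above which FSPG reaches statistical accuracy before any record is exposed. The cause is the decay of the smoothing parameter: with a constant parameter, only $O(L\log(2M))$ records can be recovered.
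\end{abstract}

\section{Introduction}\label{sec1}

Internet-of-things devices collect measurements that their owners often do not wish to hand over. Federated learning addresses this by exchanging gradients in place of records. For sparse quantile regression with the minimax concave penalty (MCP) \cite{zhang} or the smoothly clipped absolute deviation (SCAD) \cite{fan}, Mirzaeifard, Ghaderyan, and Werner \cite{fspg} proposed the federated smoothing proximal gradient (FSPG) algorithm, with privacy among its motivations. FSPG makes the check loss quadratic on a band around the fitted hyperplane and narrows the band at the rate $k^{-d}$. The experiments in \cite{fspg} favor $d=1/2$ and show a small gain over the variant with a fixed band, called FHPG. What the messages of either algorithm reveal was not examined.

Gradients are known to leak training data \cite{zhu}. A single input can be read off by dividing a weight gradient by a bias gradient \cite{phong}. For neural networks, there are provable reconstructions from wide models \cite{wang} and exact passive attacks on small batches \cite{spear}. Recent peeling methods reach larger batches and aggregated updates \cite{shariati,shrikanth}. These attacks use gradients with far more entries than a record has. An FSPG message has exactly as many entries as one record, however many records it summarizes.

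A malicious server can do more. It can choose parameters that isolate single records between parallel hyperplanes \cite{fowl,diana}, and this approach has been made verifiable and extended to regression targets \cite{diana2}. Such attacks depart from the protocol. For a passive observer of a linear model, the closest result is that of Driouich \emph{et al.} \cite{driouich}, who interpolate the affine messages of least squares to obtain a client's local model. Those messages depend on the records only through their first two moments. To our knowledge, no earlier result gives matching bounds on the number of records that an honest run discloses when the sample is much larger than the model.

This paper gives such bounds for FSPG. The starting observation is that the smoothing schedule performs by itself the hyperplane sweep that the attackers of \cite{fowl,diana} have to engineer. As the band narrows, records leave it, and eventually they leave one at a time. The difficulty is that the observer does not choose the hyperplanes: they depend on all the data through a non-convex iteration. We must show that they move slowly enough to separate the records, and that they are in sufficiently general position for interpolation. For $L$ clients with $M$ records each and $n=LM$, the contributions are the following.

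\begin{itemize}
\item We give a passive decoder that recovers $\Omega(LM^{1/(1+d)})$ complete records exactly within $O(M^{1/(1+d)})$ rounds. A four-tap filter achieves the same count, to any fixed accuracy, from rounded messages.
\item We prove that no attack recovers more than $O(LM^{1/(1+d)})$ records from the entire infinite run. Both bounds hold for every ratio of $L$ to $M$, and they cover secure aggregation \cite{bonawitz}.
\item We locate the first exposure at round $\Theta((M/\log n)^{1/(1+d)})$ and determine when early stopping prevents it without loss of statistical accuracy.
\item We show that FHPG exposes only $O(L\log(2M))$ records, which is exponentially fewer per client.
\end{itemize}

Section \ref{sec2} fixes the model, and Section \ref{sec3} describes the decoders. The main theorems are proved in Section \ref{sec4}. Section \ref{sec5} applies them to the choice of schedule, and Section \ref{sec6} concludes.

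\noindent\textit{\textbf{Mathematical Notations}}: Vectors and matrices are bold, $\be_j$ is the $j$th unit vector, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $[t]_\mu$ for the projection of $t$ onto $[-\mu,\mu]$. The positive constants $c$ and $C$, and those implicit in $\asymp$ and, within proofs, in $O(\cdot)$, may change from line to line. They depend only on the data distribution and the parameters of FSPG. ``With high probability'' (w.h.p.) means with probability tending to one along any sequence $(L,M)$ with $LM\to\infty$.

\section{Preliminaries}\label{sec2}

This section recalls FSPG and states the assumptions and the notion of recovery.

\subsection{Sparse Quantile Regression and FSPG}

There are $n=LM$ records $\bz_i=(\x_i,y_i)\in\R^{p-1}\times\R$, with $p\ge2$ fixed. Client $l$ holds those indexed by a set $\cC_l$ of size $M$. Put $\xb_i=(\x_i,1)$ and $r_i(\w)=y_i-\xb_i^\top\w$. The check loss at level $\tau\in(0,1)$ is $\frac12|r|+(\tau-\frac12)r$. Its smoothed version replaces $|r|$ by $r^2/(2\mu)+\mu/2$ for $|r|\le\mu$. We denote the expected loss of $\w$ by $Q(\w)$ and the expected smoothed loss by $Q_\mu(\w)$.

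The penalty is $P(\w)=\sum_{j<p}\varphi(|w_j|)$, where $\varphi(0)=0$ and
\[
\varphi'(t)=\Big(\lambda-\frac t\gamma\Big)_+
\quad\text{or}\quad
\varphi'(t)=\min\Big\{\lambda,\frac{(\gamma\lambda-t)_+}{\gamma-1}\Big\}
\]
for MCP and SCAD, respectively. It is $\rho$-weakly convex with $\rho=1/\gamma$ or $\rho=1/(\gamma-1)$. If $\eta\rho<1$, then $\Prox_{\eta P}$ is single-valued and $(1-\eta\rho)^{-1}$-Lipschitz. In each penalized coordinate it is piecewise affine, vanishes exactly on $[-\eta\lambda,\eta\lambda]$, and has slope at least one elsewhere.

Fix $\beta,\theta>0$, $d\in(0,1)$, and a starting point $\w_1$. Set
\begin{equation}\label{schedule}
\mu_k=\beta k^{-d},\quad \eta_k=\theta\mu_k,\quad \delta_k=\mu_k-\mu_{k+1}\asymp\frac{\mu_k}{k}.
\end{equation}
The proximal weight of \cite{fspg} is $\sigma^{(k)}=n/\eta_k$. In round $k\ge1$, client $l$ sends the gradient of its smoothed loss at $\w_k$. This is $\bg_{l,k}=-\bh_{l,k}/(2\mu_k)$, where $\bh_{l,k}=\bh_l(\w_k,\mu_k)$ and
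\begin{equation}\label{message}
\bh_l(\w,\mu)=\sum_{i\in\cC_l}\xb_i\big([r_i(\w)]_\mu+(2\tau-1)\mu\big).
\end{equation}
With $\hat\bg(\w,\mu)=-\sum_l\bh_l(\w,\mu)/(2n\mu)$, the server computes
\begin{equation}\label{update}
\w_{k+1}=\Prox_{\eta_kP}\big(\w_k-\eta_k\hat\bg(\w_k,\mu_k)\big).
\end{equation}
Under secure aggregation the server sees only $\sum_l\bg_{l,k}$. This is the case $L=1$, $M=n$.

\subsection{Data Model and Attacks}

\begin{assumption}\label{as1}
The records are i.i.d., $\x$ has a Lebesgue density, and $\|\xb\|\le R$. The conditional density $f(y|\x)$ is twice continuously differentiable in $y$, with $f$, $f'$, $f''$ uniformly bounded. It is bounded away from zero for $y$ in bounded sets, uniformly in $\x$.
\end{assumption}

The \emph{population iterates} $\bv_k$ are defined by $\bv_1=\w_1$ and \eqref{update} with $\nabla Q_{\mu_k}$ in place of $\hat\bg(\cdot,\mu_k)$. The next assumption says that FSPG succeeds with unlimited data. Its first inequality is the population form of the step condition in \cite{fspg}, and it implies $\theta\le2$.

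\begin{assumption}\label{as2}
We have $\theta\lambda_{\max}(\E\xb\xb^\top)\le2$ and $\theta\beta\rho<1$. The $\bv_k$ converge to a local minimizer $\wo$ of $Q+P$ that is non-degenerate in the following sense. Let $S=\{j<p:w^\circ_j\ne0\}\cup\{p\}$. Then $|\partial_jQ(\wo)|<\lambda$ for $j\notin S$. On the coordinate subspace $\R^S$, the penalty is a polynomial of degree at most two near $\wo$, and
\[
\bJ=\bH-\bD\succ0,\quad \bH=\nabla^2Q(\wo),\quad \bD=-\nabla^2P(\wo).
\]
\end{assumption}

\begin{remark}
Assumption \ref{as2} holds in the standard well-specified case. Let the conditional $\tau$-quantile be $\xb^\top\w^*$ and let $\theta$ satisfy the step condition. Take $\lambda\le1$, with $\gamma\lambda$ smaller than the magnitude of every non-zero slope of $\w^*$. The values $Q_{\mu_k}(\bv_k)+P(\bv_k)$ do not increase and $Q\le Q_\mu$ is coercive. Hence the $\bv_k$ stay in a ball around $\w^*$ that does not depend on $(\lambda,\gamma)$. On this ball, $\nabla^2Q_\mu\succeq c_0\bI$ for some $c_0>0$ and all $\mu\le\beta$. Since $\nabla Q_\mu(\w^*)=O(\mu^2)$ by \eqref{bias} below,
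\[
\|\bv_{k+1}-\w^*\|\le\frac{(1-c_0\eta_k)\|\bv_k-\w^*\|+C\eta_k\mu_k^2}{1-\rho\eta_k}.
\]
For large $\gamma$ we have $\rho<c_0$, so $\bv_k\to\w^*$. This limit is non-degenerate, with $\bD=\mathbf 0$.
\end{remark}

Assumptions \ref{as1} and \ref{as2} are in force throughout. The last assumption is used only to prove that nothing is exposed in the early rounds.

\begin{assumption}\label{as3}
The graph that joins $\bv_k-\mu_k\be_p$ to $\bv_k+\mu_k\be_p$, for each $k$, has no cycle.
\end{assumption}

This holds whenever no three population iterates have the same slope vector. A cycle also forces a finite relation $\sum\pm k^{-d}=0$. So the assumption holds for every distribution when $d$ avoids a certain countable set, although that set contains $1/2$.

\begin{definition}
An \emph{attack} is a finite or countable list of $\R^p$-valued Borel functions of the observed messages. It may depend on the distribution and on all parameters. It \emph{recovers} record $i$ if some entry equals $\bz_i$.
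\end{definition}

Because records have a density, guessing almost surely recovers none.

\section{Exit Decoding for Federated Quantile Regression}\label{sec3}

Record $i$ is \emph{inside} at round $k$ if $|r_i(\w_k)|\le\mu_k$, and $\cI_k$ is the set of such records. The \emph{status} of a record is whether it lies inside, above, or below this band. A record \emph{exits at step $k$} if it belongs to $\cI_k\setminus\cI_{k+1}$. For a record outside the band, $s_i$ denotes the sign of its residual.

While no status changes, \eqref{message} is an affine function of $(\w,\mu)$. The same structure underlies finite smoothing methods for $\ell_1$ regression \cite{madsen}. After a bounded number of rounds the iterates lie in $\R^S$, so $m=|S|+2$ rounds in general position determine this affine function, as in the least-squares attack of \cite{driouich}. The observer solves
\begin{equation}\label{interp}
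\sum_{j=0}^{m-1}b_j\,(\w_{k-j},\mu_{k-j},1)=(\w_{k+1},\mu_{k+1},1)
\end{equation}
for $b_0,\dots,b_{m-1}$ and forms the prediction error
\begin{equation}\label{delta}
\De_{l,k}=\bh_{l,k+1}-\sum_{j=0}^{m-1}b_j\bh_{l,k-j}.
\end{equation}
If no record of client $l$ changes status during rounds $k-m+1,\dots,k+1$, then $\De_{l,k}=\mathbf0$. If the only change is that record $i$ exits at step $k$, then
\begin{equation}\label{single}
\De_{l,k}=t\,\xb_i,\qquad t=s_i\mu_{k+1}-r_i(\w_{k+1}).
\end{equation}
Here $t$ is the last entry of $\De_{l,k}$. It is non-zero, with sign $-s_i$. Dividing by it, as in \cite{phong}, gives $\xb_i$, and \eqref{single} then gives $y_i$. Algorithm \ref{alg1} collects these steps.

\begin{algorithm}[t]
\caption{Exit Decoding}\label{alg1}
Input: a round $K$ and the messages of rounds $1,\dots,2K$\;
Compute all $\w_k$ by \eqref{update} and set $\bh_{l,k}=-2\mu_k\bg_{l,k}$\;
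Set $m=3+\#\{j<p:w_{K,j}\ne0\}$\;
Compute $\De_{l,k}$ for $K-m<k<2K$ by \eqref{interp} and \eqref{delta}, stopping if \eqref{interp} has no unique solution\;
\For{$l=1,\dots,L$ and $k=K,\dots,2K-1$}{
Let $t$ be the last entry of $\De_{l,k}$\;
\If{$t\ne0$ and $\De_{l,k-j}=\mathbf0$ for $0<j<m$}{
Output $\xb=\De_{l,k}/t$ and $y=\xb^\top\w_{k+1}-t-\sgn(t)\mu_{k+1}$\;
}}
\end{algorithm}

The system \eqref{interp} can be badly conditioned, so we also give a decoder that avoids it. It takes a second difference across the kink, a device familiar from the extraction of ReLU networks \cite{carlini}. Define
\begin{equation}\label{filter}
\ba_{l,k}=\frac{\bh_{l,k}-\bh_{l,k+1}}{\delta_k},\qquad
\De'_{l,k}=\ba_{l,k+1}-\ba_{l,k-1}.
\end{equation}
For $K\le k<2K$, let $t$ be the last entry of $\De'_{l,k}$. Whenever $|t|\ge1/2$, the \emph{filter decoder} outputs $\xb=\De'_{l,k}/t$ and $y=\xb^\top\w_k+\sgn(t)\mu_k$.

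A rough count suggests the outcome. A client has about $M\delta_k$ exits per step, and this falls below one when $k\asymp M^{1/(1+d)}$. At that time, about $M\mu_k\asymp M^{1/(1+d)}$ of its records are still inside. The next section proves that this order is correct.

\section{Leakage Proof}\label{sec4}

The attack rests on three properties: the iterates move more slowly than the edges of the band, most exits are isolated, and consecutive iterates are in general position. The converse bounds rest on a rank argument. None of the convergence statements of \cite{fspg} is used. Throughout, put
\[
\xi=\sqrt{\log n/n},\qquad N=\lceil n^{1/(1+d)}\log n\rceil .
\]
Since $d<1$, we have $\xi/\mu_N\to0$.

The iterates depend on the data, so we begin with estimates that hold uniformly. Away from the kinks, the derivatives of $\hat\bg$ in $\w$ and in $\mu$ are
\[
\hat\bH=\frac1{2n\mu}\sum_{|r_i|\le\mu}\xb_i\xb_i^\top,\qquad
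\hat{\mathbf b}=\frac1{2n\mu^2}\sum_{|r_i|\le\mu}\xb_ir_i .
\]
Huber smoothing is convolution with the uniform density on $[-\mu,\mu]$. Taylor's formula therefore gives the usual expansions \cite{fernandes}:
\begin{equation}\label{bias}
\begin{gathered}
\nabla Q_\mu(\w)=\nabla Q(\w)+\tfrac{\mu^2}6\E[\xb f'(\xb^\top\w|\x)]+O(\mu^3),\\
\E\hat\bH=\nabla^2Q_\mu=\nabla^2Q+O(\mu),\qquad \E\hat{\mathbf b}=O(\mu).
\end{gathered}
\end{equation}
Let $\mathcal B$ be a ball containing all points within distance one of some $\bv_k$. ``The grid'' means a grid of mesh $n^{-3}$ in the parameters under discussion. It has $n^{O(1)}$ points.

\begin{lemma}\label{lem1}
With high probability, the following hold for all $\w\in\mathcal B$, $\mu\in(0,\beta]$, and intervals $T\subset[-2\beta,2\beta]$.
\begin{enumerate}
\item[(a)] The number of $i$ with $r_i(\w)\in T$ lies between $cn|T|-C\log n$ and $C(n|T|+\log n)$.
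\item[(b)] $\|\hat\bg(\w,\mu)-\nabla Q_\mu(\w)\|\le C\xi$.
\item[(c)] If $\mu\ge\xi$, then $\|\hat\bH-\E\hat\bH\|+\|\hat{\mathbf b}-\E\hat{\mathbf b}\|\le C\xi/\sqrt\mu$. In particular, $\|\hat\bH-\nabla^2Q\|+\|\hat{\mathbf b}\|\le C\sqrt\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
The density of $r_i(\w)$ is at most $C$, and at least $c$ on $[-2\beta,2\beta]$. The terms averaged in (b) are bounded. Those in (c) have size and variance at most $C/\mu$. Bernstein's inequality and a union bound give all three claims on the grid. Enlarging or shrinking $T$ by $O(n^{-3})$ extends (a) to all parameters.

For $\mu\ge1/n$, the map $\hat\bg$ is $Cn$-Lipschitz, which extends (b) to this range. Replacing a smaller $\mu$ by $1/n$ affects $O(\log n)$ terms by (a), and changes $\hat\bg$ and $\nabla Q_\mu$ by $O(\xi^2)$. In (c), moving to the nearest grid point changes the status of $O(\log n)$ records by (a). These contribute $O(\xi^2/\mu)$, and the others contribute $O(n^{-2})$.
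\end{proof}

We now compare the motion of the iterates with that of the band. Define
\[
\bu_k=\frac{\w_{k+1}-\w_k}{\delta_k},\qquad
\bq=\tfrac16\bJ^{-1}\E[\xb_Sf'(\xb^\top\wo|\x)]\in\R^S .
\]

\begin{lemma}\label{lem2}
There is a constant $k_1$ such that, on the event of Lemma \ref{lem1} and for large $n$, the following hold. For each fixed $k$, $\|\w_k-\bv_k\|\le C_k\xi$. For all $k\ge k_1$, the iterate $\w_k$ has the same non-zero slope coordinates as $\wo$, and
\begin{equation}\label{track}
\|\w_k-\wo+\mu_k^2\bq\|\le C(\mu_k^3+\delta_k+\xi).
\end{equation}
For $k_1\le k\le N$,
\begin{equation}\label{slow}
\|\bu_k\|\le C\sqrt{\mu_k}\le 1/(2R).
\end{equation}
\end{lemma}
\begin{proof}
The first claim follows by induction from Lemma \ref{lem1}(b), because the population update is Lipschitz.

For the rest we use a standard recursion bound. Suppose that for $k\ge k_0$ we have $6/k\le c\mu_k\le1$ and
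\begin{equation}\label{chung}
t_{k+1}\le(1-c\mu_k)t_k+\mu_k\phi_k,
\end{equation}
where $\phi_k$ is a positive combination of powers $k^{-b}$ with $0\le b\le3$. Then $\phi_{k+1}\ge(1-c\mu_k/2)\phi_k$, and induction gives $t_k\le\max\{2/c,\,t_{k_0}/\phi_{k_0}\}\phi_k$. Below, we choose a small radius $r_0$, then a large $k_0$, and then take $n$ large.

\textit{Support:} There is $c_1>0$ such that, for $j\notin S$, $k\ge k_0-1$, and $\|\w-\wo\|\le2r_0$, both $|\partial_jQ_{\mu_k}(\w)|$ and $|\hat g_j(\w,\mu_k)|$ are at most $\lambda-2c_1$. Since $v_{k,j}\to0$, the optimality condition of the proximal step gives $|v_{k+1,j}|\le(|v_{k,j}|-c_1\eta_k)_+$ for large $k$. As $\sum\eta_k=\infty$, we may enlarge $k_0$ so that $v_{k_0-1,j}=0$. Then $w_{k_0-1,j}=O(\xi)$, and hence $w_{k_0,j}=0$. We may also assume $\|\w_{k_0}-\wo\|\le r_0$.

\textit{Distance:} Suppose that $\w_k\in\R^S$ and $t_k=\|\w_k-\wo\|\le r_0$. Then $\w_{k+1}\in\R^S$ and $\|\w_{k+1}-\w_k\|\le C\eta_k\le r_0$. Restricting all gradients to $\R^S$, we can write \eqref{update} as
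\begin{equation}\label{local}
(\bI-\eta_k\bD)(\w_{k+1}-\w_k)=-\eta_k\bk_k,
\end{equation}
where $\bk_k=\hat\bg(\w_k,\mu_k)+\nabla P(\w_k)$. By \eqref{bias} and Lemma \ref{lem1}(b),
\begin{equation}\label{expand}
\bk_k=\bJ(\w_k-\wo+\mu_k^2\bq)+O(t_k^2+\mu_k^3+\xi).
\end{equation}
Since $\bJ\succ0$, we obtain \eqref{chung} with $\phi_k=C(\mu_k^2+\xi)$. In particular $t_{k+1}\le r_0$, so the induction continues and $t_k\le C(\mu_k^2+\xi)$. Inserting this into \eqref{expand} shows that the left side of \eqref{track} satisfies \eqref{chung} with $\phi_k=C(\mu_k^3+k^{-1-d}+\xi)$. This proves \eqref{track}.

\textit{Speed:} Let $\bar\bH$ and $\bar{\mathbf b}$ be the averages of $\hat\bH$ and $\hat{\mathbf b}$ along the segment from $(\w_k,\mu_k)$ to $(\w_{k+1},\mu_{k+1})$. Then
\[
\bk_{k+1}=\bk_k+(\bar\bH-\bD)(\w_{k+1}-\w_k)-\delta_k\bar{\mathbf b}.
\]
For $k\le N$, Lemma \ref{lem1}(c) gives $\|\bar\bH-\bH\|\le C(r_0+\sqrt{\mu_k})$ and $\|\bar{\mathbf b}\|\le C\sqrt{\mu_k}$. By \eqref{local}, $\|\bk_k\|$ satisfies \eqref{chung} with $\phi_k=C\sqrt{\mu_k}/k$. Therefore $\|\bu_k\|\le Ck\|\bk_k\|\le C\sqrt{\mu_k}$. It remains to take $k_1\ge k_0$ large.
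\end{proof}

Two consequences will be used repeatedly. First, by \eqref{slow}, each residual changes by at most $\delta_k/2$ at step $k$, while $\mu_k$ decreases by $\delta_k$. So between rounds $k_1$ and $N$, a record that is outside stays outside on the same side, and exits are the only changes of status. Second, by \eqref{track}, there is a constant $k_2\ge4k_1$ such that
\begin{equation}\label{near}
R\|\w_k-\wo\|\le(\mu_K-\mu_{2K})/4
\end{equation}
whenever $k_2\le K\le N$ and $k\ge K$. We enlarge $k_1$ and $k_2$ when needed.

Call an exit \emph{isolated} if no other record of the same client exits within $2m$ steps of it. In the next two lemmas, $K$ is deterministic, $k_2\le K\le N/4$, and $\Lambda=M\delta_K$ stays bounded away from zero as $n\to\infty$. Let $E$ be the number of exits at steps $K\le k<2K$.

\begin{lemma}\label{lem3}
With high probability:
\begin{enumerate}
\item[(a)] $E\asymp\Lambda LK$.
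\item[(b)] If $\Lambda\le1$, at most $C\Lambda^2LK$ exits at steps in $[K/2,3K]$ are not isolated.
\item[(c)] If $M/\log n\to\infty$ and $\Lambda\le c\log n$, at least one of the $E$ exits is isolated.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{near}, $E$ counts every record with $|r_i(\wo)|$ in the open middle half of $[\mu_{2K},\mu_K]$. It counts only records with $|r_i(\wo)|\le2\mu_K$. Since $n\mu_K\asymp\Lambda LK$ and $n\mu_K\gg\log n$, Lemma \ref{lem1}(a) gives (a).

\textit{Freezing the iterate:} Consider a block of $B=\lceil K^{d/3}\rceil$ consecutive steps that starts in $[K/2,3K]$, and enlarge it by $2m$ steps on each side. By \eqref{slow}, the iterate moves by at most $CK^{-d/6}\delta_K$ over the enlarged block. Hence there is a grid point $\w$ with $R\|\w_k-\w\|\le\delta_K$ throughout it.

Put $t_i=|r_i(\w)|$. A record that exits at step $k$ of the enlarged block has $|t_i-\mu_k|\le C\delta_K$. These values lie in an interval $T$ of length $CB\delta_K$ that depends only on the block. Two exits within $2m$ steps of each other satisfy $|t_i-t_j|<\zeta$, where $\zeta=C\delta_K$.

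For a \emph{fixed} grid point, the $t_i$ are i.i.d. It thus suffices to obtain failure probabilities smaller than every power of $n$ for a fixed block and grid point. In cases (b) and (c) we have $K^2\ge cM/\log n$, so
\begin{equation}\label{many}
LB\ge c(n/\log n)^{d/6}.
\end{equation}

\textit{Proof of (b):} Cover $T$ by $O(B)$ disjoint cells of length $2\zeta$ in two ways, shifted by $\zeta$. Any two points of $T$ closer than $\zeta$ share a cell in one of the covers. For one cover, let $\nu$ be the number of values $t_i$ of a given client in a given cell, and let $Y$ be the sum of $(\nu-1)_+$ over all clients and cells. At most $2Y$ records share a cell with another record of their client. Moreover,
\[
\E e^{(\nu-1)_+}\le1+\sum_{j\ge2}e^{j-1}\frac{(C\Lambda)^j}{j!}\le e^{C\Lambda^2}.
\]
Multinomial counts are negatively associated \cite{joag}. In particular, the expectation of a product of non-negative increasing functions of distinct counts is at most the product of the expectations. Hence $\E e^Y\le e^{C\Lambda^2LB}$, and $Y\le(C+1)\Lambda^2LB$ except with probability $e^{-\Lambda^2LB}$. This is small enough by \eqref{many}. Summing over both covers and over $O(K/B)$ blocks proves (b).

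\textit{Proof of (c):} Take the block starting at $K$. A record with $t_i$ in the middle third of $[\mu_{K+B},\mu_K]$ exits during this block. Choose at least $cB$ disjoint intervals of length $3\zeta$ in that middle third. Call a client and an interval \emph{successful} if the interval contains exactly one $t_i$ of that client, at distance at least $\zeta$ from both ends. A success yields an isolated exit.

Reveal the points client by client and interval by interval. While at least $M/2$ points of the current client remain unrevealed, the conditional probability of success is at least $c\Lambda e^{-C\Lambda}$. The intervals have total probability $o(1)$, so they contain more than $M/2$ points of a given client with probability at most $e^{-cM}$. The probability of no success is therefore at most
\[
\exp(-c\Lambda e^{-C\Lambda}LB)+Le^{-cM}.
\]
Choose the constant in (c) so that $e^{-C\Lambda}\ge n^{-d/12}$. By \eqref{many}, both terms are then smaller than every power of $n$.
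\end{proof}

Isolation alone does not make \eqref{interp} solvable, since the iterates could move in a lower-dimensional affine subspace and leave it just when a record exits. The following lemma excludes this.

\begin{lemma}\label{lem4}
(a) Almost surely, $|r_i(\w_k)|\ne\mu_k$ for all $i$ and all $k\le n$. (b) With high probability, any $m$ consecutive points $(\w_k,\mu_k)$ with $K/2\le k\le3K$ are affinely independent.
\end{lemma}
\begin{proof}
The \emph{pattern} of a finite run lists, for each round, the status of every record and the affine piece of the proximal map used in every coordinate. There are finitely many patterns of a given length. For a fixed pattern, \eqref{message} and \eqref{update} define polynomials $\w_k$ in the data, which agree with the iterates whenever the run has that pattern. The data have a density, so it suffices to show that the relevant polynomials are not identically zero. To do so, we may evaluate them at any data, whether or not those data produce the pattern.

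\textit{Proof of (a):} Set all $\x_i=\mathbf0$. The derivative $\psi_k$ of the intercept $w_{k,p}$ with respect to $y_i$ satisfies $\psi_1=0$ and
\begin{equation}\label{psi}
\psi_{k+1}=(1-\alpha_k)\psi_k+\frac\theta{2n}1\{i\in\cI_k\},\quad \alpha_k=\frac{\theta|\cI_k|}{2n}.
\end{equation}
Since $\theta\le2$, we have $0\le\psi_k\le(k-1)/n<1$. Thus $r_i(\w_k)$ is a non-constant polynomial.

\textit{Patterns in (b):} Note that $\alpha_k=\eta_k\hat H_{pp}(\w_k,\mu_k)$. By Lemmas \ref{lem1} and \ref{lem2}, w.h.p.\ the pattern has the following properties for $k_1\le k\le3K$. The sets $\cI_k$ decrease, the proximal slopes on $S$ are at least one, $\alpha_k<1$, and $\alpha_k\asymp\mu_k$. Consequently, some record $i'$ is inside at round $k_1$ and outside from round $K/2$ on. Also $|\cI_{3K}|\to\infty$, while there are at most $3^{k_1}$ early histories. Hence some $2|S|$ records of $\cI_{3K}$ share their status in every round.

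Fix such a pattern and a window of $m$ rounds. We must find data for which the $m$ rows $(1)_k$, $(\mu_k)_k$, and $(w_{k,j})_k$, $j\in S$, are linearly independent. For each $j\in S\setminus\{p\}$, take a separate pair of the $2|S|$ records and give it the values $(\x,y)=\pm(a_j\be_j,b_j)$. Let $i''$ be one of the two records left over. Set $\x=\mathbf0$ for all unpaired records. The coordinates then decouple: row $j<p$ depends only on $(a_j,b_j)$, and the intercept row depends only on the unpaired responses, through \eqref{psi}.

\textit{The intercept row:} Suppose that it always lies in the span of $(1)_k$ and $(\mu_k)_k$. Then so do its derivatives in $y_{i'}$ and $y_{i''}$. Restrict attention to three consecutive rounds $k,k+1,k+2$ of the window. There the first derivative is a positive solution of \eqref{psi} with zero forcing, and the second is a solution with non-zero constant forcing. They are linearly independent, so they span the same plane as $(1)_k$ and $(\mu_k)_k$.

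Both of the latter sequences therefore solve \eqref{psi} with some constant forcing. The first gives $\alpha_k=\alpha_{k+1}$, and the second then gives $\delta_{k+1}=(1-\alpha_k)\delta_k$. This forces $\alpha_k\le C/k$, which contradicts $\alpha_k\asymp k^{-d}$ when $k_2$ is large. So these three rows can be made independent.

\textit{The slope rows:} Put $t=\theta a_j^2/n>0$ and $t'=\theta a_jb_j/n$. Then $w_{k,j}$ is affine in $t'$, and the coefficient of $t'$ is a polynomial $\phi_k(t)$. For $k\ge k_1$,
\[
\phi_{k+1}(t)=\pi_k\big((1-t)\phi_k(t)+1\big),
\]
where $\pi_k\ge1$ is the proximal slope. Thus $\phi_{k+1}(1)\ne0$, and for $k>k_1$ the degree increases by one in each round. The $\phi_k$ in the window are therefore linearly independent, and the possible values of row $j$ span $\R^m$. We can choose the slope rows one at a time, each outside the span of the rows already chosen.
\end{proof}

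These lemmas give the first main result.

\begin{theorem}[Exact Recovery]\label{th1}
Let $\varepsilon\in(0,1)$, let $A$ be a sufficiently large constant depending on $\varepsilon$, and set $K=\lceil AM^{1/(1+d)}\rceil$. With high probability,
\[
E\asymp A^{-d}LM^{1/(1+d)},
\]
Algorithm \ref{alg1} recovers at least $(1-\varepsilon)E$ records exactly, and at most $\varepsilon E$ of its outputs are wrong.
\end{theorem}
\begin{proof}
Here $\Lambda\asymp A^{-1-d}$, so Lemma \ref{lem3}(a) gives the order of $E$. By Lemma \ref{lem2}, the algorithm uses the correct $m$. By Lemma \ref{lem4}(b), each system \eqref{interp} has a unique solution.

An isolated exit at step $k\in[K,2K)$ satisfies \eqref{single}, and the preceding $m-1$ prediction errors vanish. Its record is therefore output exactly. Conversely, an output at step $k$ requires an exit of that client at some step $k'\in(k-m,k]$. If this exit is isolated, then $\De_{l,k'}\ne\mathbf0$. The test in the algorithm then forces $k'=k$, and the output is correct.

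By Lemma \ref{lem3}(b), the numbers of missed exits and of wrong outputs are thus at most $C\Lambda^2LK\le C\Lambda E$. This is at most $\varepsilon E$ for large $A$.
\end{proof}

The filter decoder does not cancel the motion of the iterates exactly. To control its error, we bound their second differences.

\begin{lemma}\label{lem5}
Let $k_2\le K\le N/4$. With high probability, $\|\bu_{k+1}-\bu_k\|\le C/K$ for $K-1\le k\le2K$.
\end{lemma}
\begin{proof}
Let $\vartheta_{ik}$ be the fraction of the segment from $(\w_k,\mu_k)$ to $(\w_{k+1},\mu_{k+1})$ on which record $i$ is outside. It equals $0$ before the exit step and $1$ after it. By \eqref{message},
\[
\ba_{l,k}=\sum_{i\in\cC_l}\xb_i\big((1-\vartheta_{ik})\xb_i^\top\bu_k+\vartheta_{ik}s_i+2\tau-1\big).
\]
Hence, for $k'>k$,
\begin{multline}\label{jump}
\ba_{l,k'}-\ba_{l,k}=\sum_{i\in\cC_l}(1-\vartheta_{ik'})\xb_i\xb_i^\top(\bu_{k'}-\bu_k)\\
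+\sum_{i\in\cC_l}(\vartheta_{ik'}-\vartheta_{ik})\xb_i(s_i-\xb_i^\top\bu_k).
\end{multline}
Put $\bo_k=(\w_{k+2}-2\w_{k+1}+\w_k)/\delta_k$, so that $\bu_k+\bo_k=\bu_{k+1}+O(1/k)$. On $\R^S$, the update reads
\[
\w_{k+1}-\w_k=\frac\theta{2n}\sum_l\bh_{l,k}-\eta_k\nabla P(\w_{k+1}).
\]
Subtracting two consecutive updates gives
\[
\bo_k=-\frac\theta{2n}\sum_l\ba_{l,k}+\theta\nabla P(\w_{k+1})+\eta_{k+1}\bD(\bu_k+\bo_k).
\]
Let $\nu_k$ count all exits at steps $k$ and $k+1$. Subtracting once more and using \eqref{jump}, we get
\begin{multline*}
(\bI-\eta_{k+2}\bD)\bo_{k+1}=\big(\bI-\eta_{k+1}\hat\bH(\w_{k+1},\mu_{k+1})\big)\bo_k\\+O(\nu_k/n+\delta_k).
\end{multline*}
Since $\hat\bH$ is close to $\bH$ and $\bJ\succ0$, for $K/2\le k\le2K$,
\[
\|\bo_{k+1}\|\le(1-c\mu_K)\|\bo_k\|+C(\nu_k/n+\delta_K).
\]

By \eqref{slow}, a record that exits within $\lceil1/\mu_K\rceil$ steps after round $k$ has $|r_i(\w_k)|$ within $C/K$ of $\mu_k$. By Lemma \ref{lem1}(a), there are at most $Cn/K$ such records. The forcing terms therefore sum to $O(1/K)$ over each stretch of this length, and each stretch contracts by a constant factor. Starting from $\|\bo_{\lceil K/2\rceil}\|\le C$, we obtain $\|\bo_k\|\le Ce^{-cK\mu_K}+C/K\le C/K$ for $K-1\le k\le2K$.
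\end{proof}

In the next theorem, exits and $E$ refer to the run without errors.

\begin{theorem}[Finite Precision]\label{th2}
Let $\varepsilon\in(0,1)$, let $A$ be a sufficiently large constant, and set $K=\lceil AM^{1/(1+d)}\rceil$. Suppose that every message carries an arbitrary error of norm at most $A^{-4}/M$, and that the server updates with the erroneous messages. With high probability, the filter decoder outputs at least $(1-\varepsilon)E$ records to within $\varepsilon$, each at its exit step. All but $\varepsilon E$ outputs are within $\varepsilon$ of a record of the same client that exits within one step. This result does not require $\x$ to have a density.
\end{theorem}
\begin{proof}
Lemmas \ref{lem1}--\ref{lem3} and \ref{lem5} do not use the density of $\x$.

\textit{Exact messages:} Let $n_l$ count the records of client $l$ with $|r_i(\wo)|\le2\mu_K$. By \eqref{near}, these include all of its records that are inside at any round $k\ge K$. The $n_l$ are independent binomial variables with mean $\bar n\asymp\Lambda K$. This mean is bounded away from zero for fixed $A$, and $L\bar n\to\infty$.

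The variable $n_l(n_l-1)$ has mean at most $\bar n^2$ and variance at most $4\bar n^3+2\bar n^2$. By Chebyshev's inequality, w.h.p.\ $\sum_ln_l(n_l-1)\le2L\bar n^2$. For large $A$ we have $\Lambda^{1/3}K\ge2$. So at most $C\Lambda^{4/3}L$ clients have $n_l>\Lambda^{1/3}K$.

Discard the pairs $(l,k)$ that belong to these clients, and the pairs within one step of a non-isolated exit. By Lemma \ref{lem3}, this removes at most $C\Lambda^{1/3}E$ pairs and at most $C\Lambda^{1/3}E$ exits. A remaining pair has at most one exit $i$ at steps $k-1,k,k+1$. By \eqref{jump}, \eqref{slow}, and Lemma \ref{lem5},
\begin{equation}\label{approx}
\De'_{l,k}=\vartheta s_i\xb_i+O(\Lambda^{1/3}+\sqrt{\mu_K}),\qquad \vartheta\in[0,1].
\end{equation}
Here $\vartheta=1$ if the exit is at step $k$, and the first term is absent if there is no exit. Also $|r_i(\w_k)-s_i\mu_k|\le C\delta_K$. All these errors tend to zero as $A\to\infty$, which proves both claims.

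\textit{Erroneous messages:} Put $\varsigma=A^{-4}/M$ and let $\tilde\w_k$ be the perturbed iterates. The error in $\hat\bg$ is at most $\varsigma/M$. By Lipschitz continuity, $\|\tilde\w_k-\w_k\|\le C\varsigma/M$ for $k\le k_1+1$. For large $A$, while such a bound holds, the margin $c_1$ in the proof of Lemma \ref{lem2} keeps $\tilde\w_k$ in $\R^S$ for $k>k_1$. Then
\begin{multline*}
(\bI-\eta_k\bD)(\tilde\w_{k+1}-\w_{k+1})\\=(\bI-\eta_k\bar\bH)(\tilde\w_k-\w_k)+O(\eta_k\varsigma/M),
\end{multline*}
where $\bar\bH$ is an average of $\hat\bH$ and is close to $\bH$. This is \eqref{chung} with $\phi_k=C\varsigma/M$, so $\|\tilde\w_k-\w_k\|\le C\varsigma/M$ for all $k\le N$.

Since $\bh_l$ is $MR^2$-Lipschitz in $\w$, each $\bh_{l,k}$ changes by $O(\varsigma)$. This adds $O(\varsigma/\delta_K)=O(A^{-2})$ to the error in \eqref{approx}.
\end{proof}

\begin{remark}
The entries of a message are bounded by $RM$. Theorem \ref{th2} therefore applies to messages rounded to $2\log_2M+O_\varepsilon(1)$ bits per entry. For integer covariates, such as indicators or genotypes, rounding the output gives the covariates exactly.
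\end{remark}

We turn to the limits of all attacks. Let $\bz\in\R^{np}$ collect the records. A map is \emph{piecewise polynomial} if it is polynomial on each member of a finite semialgebraic partition. The messages of finitely many rounds form such a map of $\bz$.

\begin{lemma}\label{lem6}
Let $\Psi$ be piecewise polynomial, and apply an attack to $\Psi(\bz)$. Almost surely, for every recovered record $i$, all vectors in $\ker\Psi'(\bz)$ have zero $i$th block. In particular, at most $\rank\Psi'(\bz)/p$ records are recovered.
\end{lemma}
\begin{proof}
Outside a closed null set, $\Psi$ is smooth with locally constant rank. By the constant rank theorem, this open set is covered by countably many charts $(u,v)$ in which $\Psi$ depends only on $u$ and the $v$-directions span $\ker\Psi'$.

Fix a chart, a record $i$, and an entry of the list. Let $\Omega$ be the set on which that entry equals $\bz_i$. For fixed $u$, the smooth function $\bz_i(u,\cdot)$ is constant on the corresponding section of $\Omega$. Its derivative thus vanishes almost everywhere on that section. Fubini's theorem and a countable union give the first claim. The second follows by counting dimensions.
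\end{proof}

\begin{theorem}[Total Leakage]\label{th3}
Any attack on the messages of all rounds $k=1,2,\dots$ recovers at most $CLM^{1/(1+d)}$ records with high probability.
\end{theorem}
\begin{proof}
Let $K=\max\{k_2,\lceil M^{1/(1+d)}\rceil\}$ and $\cT=\{i:|r_i(\wo)|\le2\mu_K\}$. By Lemma \ref{lem1}(a), w.h.p.\ $|\cT|\le Cn\mu_K\le CLK$. By \eqref{near}, a record not in $\cT$ stays on one side of the band for all $k\ge K$. Its contribution to $\bg_{l,k}$ is the constant $-\xb_i(s_i+2\tau-1)/2$.

Hence $\bg_{l,k}-\bg_{l,K}$ is determined by $\w_k$, $\w_K$, and the records in $\cT$. Using \eqref{update}, we can generate the entire run from the first $K$ rounds and $(\bz_i)_{i\in\cT}$. For each of the finitely many possible sets $\cT$, these inputs form a piecewise polynomial map into $\R^{(LK+|\cT|)p}$. By Lemma \ref{lem6}, at most $LK+|\cT|$ records are recovered.
\end{proof}

Theorems \ref{th1} and \ref{th3} determine how much is exposed. The last result of this section determines when the exposure begins.

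\begin{theorem}[First Exposure]\label{th4}
Let $M/\log n\to\infty$ and $K_*=(M/\log n)^{1/(1+d)}$.
\begin{enumerate}
\item[(a)] For a suitable $K$, w.h.p.\ Algorithm \ref{alg1} recovers a record within $CK_*$ rounds.
\item[(b)] Under Assumption \ref{as3}, there is $c_*>0$ such that any attack on the first $c_*K_*$ rounds w.h.p.\ recovers no record.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), take $K=\lceil AK_*\rceil$ with $A$ large, so that $\Lambda\asymp A^{-1-d}\log n$. Lemma \ref{lem3}(c) provides an isolated exit, which is decoded as in Theorem \ref{th1}.

For (b), put $K=\lfloor c_*K_*\rfloor$. We claim that w.h.p., for every client $l$, the equations
\begin{equation}\label{annih}
\sum_{k\le K}1\{i\in\cI_k\}\,\xb_i^\top\bc_k=0\qquad(i\in\cC_l)
\end{equation}
force $\bc_1=\dots=\bc_K=\mathbf0$ in $\R^p$. Almost surely, any $p$ of the $\xb_i$ are linearly independent. So if $p$ records of the client are inside at the same set of rounds, the $\bc_k$ sum to zero over that set. Choose $\x_0$ in the support of $\x$ such that $\w\mapsto\xb_0^\top\w$ is injective on the countable set consisting of $\wo$ and all $\bv_k\pm\mu_k\be_p$.

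\textit{Late rounds:} Take a small ball $U$ around $\x_0$ and a large constant $k_3\ge k_2$. Then, at each round $k<k_1$, all points of the region
\[
\x\in U,\qquad \mu_K/4\le y-\xb^\top\wo\le2\mu_{k_3}
\]
have the same status. Indeed, if $\bv_k\pm\mu_k\be_p\ne\wo$, the corresponding edge of the band stays a fixed distance from the region. If it equals $\wo$, then $|y-\xb^\top\wo|=O(\xi)=o(\mu_K)$ on that edge.

For $k_3\le k\le K$, consider the shell
\[
\x\in U,\qquad \mu_k-\delta_k/2<y-\xb^\top\w_k\le\mu_k .
\]
It lies in the region by \eqref{near}, and its records exit at step $k$ by \eqref{slow}. It contains a shell of half the width in which $\w_k$ is replaced by a grid point. For a fixed grid point, the expected number of records of one client in the thinner shell is at least $cM\delta_K\ge c\,c_*^{-1-d}\log n$. For small $c_*$, Chernoff's inequality and a union bound show that every shell contains $p$ records of every client.

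By \eqref{annih}, the sum $\sum_{j=k_1}^k\bc_j$ therefore takes the same value for all $k\in[k_3,K]$. Thus $\bc_k=\mathbf0$ for $k>k_3$.

\textit{Early rounds:} For $k\le k_3$, let $T_k$ be the interval with endpoints $\xb_0^\top\bv_k\pm\mu_k$. Pick a point $y_0$ in each gap between consecutive endpoints. A small fixed neighborhood of $(\x_0,y_0)$ has positive probability, so w.h.p.\ it contains $p$ records of every client. These records are inside at a round $k\le k_3$ exactly when $y_0\in T_k$. Hence the step function $\sum_k\bc_k1_{T_k}$ vanishes away from the endpoints.

If some $\bc_k\ne\mathbf0$, then by Assumption \ref{as3} the edges with non-zero coefficients form a finite non-empty forest. The step function jumps at any leaf of this forest, a contradiction. This proves the claim.

\textit{Conclusion:} Hold $\w_1,\dots,\w_K$ at their realized values and regard the messages as functions of the data. By Lemma \ref{lem4}(a), these functions are smooth near $\bz$, with
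\[
\partial\bg_{l,k}/\partial y_i=-1\{i\in\cC_l\cap\cI_k\}\,\xb_i/(2\mu_k).
\]
By the claim, their derivative in the responses is surjective. By the implicit function theorem, every small change of the covariates can be offset by a smoothly dependent change of the responses that leaves all messages unchanged. Equal messages produce equal iterates, so by induction on $k$ the actual run on the changed data sends the same messages. Thus the kernel in Lemma \ref{lem6} contains vectors with arbitrary covariate part, and no record is recovered.
\end{proof}

\begin{remark}
Theorems \ref{th3} and \ref{th4}(b) concern exact recovery. They do not exclude approximate reconstruction or membership inference, and they do not imply differential privacy.
\end{remark}

\section{Comparison of Smoothing Schedules}\label{sec5}

The simulations of \cite{fspg} compare different values of $d$, and FSPG with FHPG, in terms of estimation error. This section makes the same two comparisons analytically, in terms of leakage.

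\subsection{Choice of the Exponent}

By \eqref{track}, the smoothing bias falls to the statistical level $\xi$ after $K_{\rm stat}=\lceil(n/\log n)^{1/(4d)}\rceil$ rounds. The question is whether this happens before or after the first exposure.

\begin{corollary}[Early Stopping]\label{cor1}
Let $\log M/\log n\to\alpha\in(0,1]$.
\begin{enumerate}
\item[(a)] Suppose $\alpha>(1+d)/(4d)$ and Assumption \ref{as3} holds. If FSPG is stopped at round $k=K_{\rm stat}$, then w.h.p.\ $\|\w_k-\wo\|\le C\xi$, and any attack w.h.p.\ recovers no record.
\item[(b)] Suppose $\alpha<(1+d)/(4d)$ and $\bq\ne\mathbf0$, and let $K$ be as in Theorem \ref{th1}. There are constants $b>0$ and $k_4$ such that w.h.p.\ $\|\w_k-\wo\|\ge n^{-1/2+b}$ for all $k_4\le k\le2K$. By round $2K$, Algorithm \ref{alg1} has recovered $\Theta(LM^{1/(1+d)})$ records.
\end{enumerate}
\end{corollary}
\begin{proof}
In (a), $K_{\rm stat}=o(K_*)$, so \eqref{track} and Theorem \ref{th4}(b) apply. In (b), we have $\mu_k^3+\delta_k=o(\mu_k^2)$. Hence \eqref{track} gives $\|\w_k-\wo\|\ge\frac12\|\bq\|\mu_k^2-C\xi$ for $k$ beyond a constant $k_4$. Finally, $\mu_{2K}^2=n^{-2d\alpha/(1+d)+o(1)}$ and $2d\alpha/(1+d)<1/2$.
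\end{proof}

Under secure aggregation, $\alpha=1$ and the threshold is $d=1/3$. For $d=1/2$, the threshold is $M=n^{3/4}$. If $\alpha\le1/2$ and $\bq\ne\mathbf0$, every $d\in(0,1)$ falls under case (b). In a well-specified model with noise independent of $\x$ and $\wo=\w^*$, the condition $\bq\ne\mathbf0$ means that the noise density has non-zero slope at its $\tau$-quantile. For Gaussian noise, this holds for every $\tau\ne1/2$.

\subsection{Constant Smoothing}

FHPG is the iteration \eqref{update} with $\mu_k=\beta$ and $\eta_k=\eta=\theta\beta$. Its messages have the same kinks as those of FSPG, but its band stops moving.

\begin{theorem}[Leakage of FHPG]\label{th5}
Let Assumption \ref{as2} hold for FHPG, with $Q_\beta$ in place of $Q$. Any attack on the messages of all rounds of FHPG recovers at most $CL\log(2M)$ records with high probability.
\end{theorem}
\begin{proof}
The support argument of Lemma \ref{lem2} applies with a constant step as well. At a large fixed round $k_0$, therefore, w.h.p.\ two consecutive iterates lie in $\R^S$ and are as close to $\wo$ as we wish. Near $\wo$ the iterates remain in $\R^S$, and
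\[
(\bI-\eta\bD)(\w_{k+2}-\w_{k+1})=(\bI-\eta\bar\bH)(\w_{k+1}-\w_k),
\]
where $\bar\bH$ is close to $\bH=\nabla^2Q_\beta(\wo)$ by Lemma \ref{lem1}(c). The step condition gives $\eta\bH\preceq\bI$, so $\mathbf0\preceq\bI-\eta\bH\prec\bI-\eta\bD$. The differences thus contract by a constant factor in the norm defined by $\bI-\eta\bD$. By induction, the iterates stay near $\wo$, and $\|\w_k-\w_K\|\le Ce^{-cK}$ for all $k\ge K\ge k_0$.

Choose $K\le C\log(2M)$ such that $R\|\w_k-\w_K\|\le\beta/M$ for all $k\ge K$. Let $\cT$ consist of the records with $|r_i(\w_K)|$ within $\beta/M$ of $\beta$. By Lemma \ref{lem1}(a),
\[
|\cT|\le C(L+\log n)\le CL\log(2M).
\]
All other records keep their status from round $K$ on. Their contribution to the message of a client is a fixed affine function of $\w$, with $p(p+1)$ coefficients.

The whole run is thus determined by the first $K$ rounds, these coefficients, and the records in $\cT$. Apply Lemma \ref{lem6} for each of the finitely many choices of $\cT$ and of the statuses. At most $LK+(p+1)L+|\cT|$ records are recovered.
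\end{proof}

\section{Conclusion}\label{sec6}

This paper determined the number of records that FSPG discloses exactly to a passive server. With $L$ clients holding $M$ records each, the number is $\Theta(LM^{1/(1+d)})$, and for $M\gg\log n$ the first disclosure occurs after $\Theta((M/\log n)^{1/(1+d)})$ rounds. Secure aggregation reduces the total to $\Theta(n^{1/(1+d)})$, whereas a constant smoothing parameter reduces it to $O(L\log(2M))$. Under secure aggregation with $d>1/3$, stopping at statistical accuracy prevents exact recovery altogether. The analysis assumes a fixed dimension, bounded covariates, identically distributed clients, and a non-degenerate limit, and the absence of early exposure also uses Assumption \ref{as3}. Growing dimension and converse bounds for approximate reconstruction remain open.

\end{document}
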